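\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}
\newtheorem*{loweragain}{Proposition~\ref{prop:lower}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Analysis of Local Search for\\ Meta-Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadiri, Santiago and Shepherd introduced the $\gamma$-meta-submodular
functions, a family that contains both submodular functions and semi-metric
diversity functions. Their main theorem is that local search maximizes a
monotone member of this family over a matroid to within a factor
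$O(\gamma^2 2^{4\gamma})$. The proof goes through the one-sided smoothness of
the multilinear extension.

We give a one-page elementary proof, which follows the expected value of the
function along a single random chain of sets. It applies to the same algorithm
and yields the better factor $O(4^\gamma)$. An example shows that this bound on
the quality of a local optimum is best possible up to an absolute constant.
\end{abstract}

\section{Introduction}

Swapping one element at a time is a classical way to maximize a monotone
submodular function over a matroid~\cite{FNW}. The same method works for some
objectives with increasing returns, such as the sum of pairwise distances in a
metric space~\cite{AMT,BLeeY}. Ghadiri, Santiago and Shepherd~\cite{GSS} found
a common explanation: marginal gains may be allowed to grow, provided that they
grow slowly on large sets. We recall their definitions, writing $X+i$ for
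$X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$.

\begin{definition}
The first and second differences of $f:2^{[n]}\to\mathbb{R}$ at a set $X$ are
\[
B_i(X):=f(X+i)-f(X-i),\qquad A_{ij}(X):=B_j(X+i)-B_j(X-i).
\]
\end{definition}

\begin{definition}[\cite{GSS}]
For $\gamma\ge0$, the function $f$ is \emph{$\gamma$-meta-submodular} if
\begin{equation}\label{eq:ms}
A_{ij}(X)\le\frac{\gamma}{|X|}\bigl(B_i(X)+B_j(X)\bigr)
\qquad\text{for all $X\neq\emptyset$ and $i,j\in[n]$.}
\end{equation}
The non-negative, monotone functions with this property form the class
$\G_\gamma$.
\end{definition}

Monotone submodular functions lie in $\G_0$, while metric diversity functions
and monotone proportionally submodular functions lie in $\G_1$~\cite{GSS}. The
main theorem of~\cite{GSS} (Theorem~1 there) says that local search is an
$O(\gamma^2 2^{4\gamma})$-approximation for maximizing $f\in\G_\gamma$ over a
matroid of rank $r$, and an $O(\gamma 2^{4\gamma})$-approximation when
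$\gamma=O(r)$. The purpose of this paper is to give a simpler proof.

\subsection{Background, Notation, and Preliminary Results}

Throughout, $\M=([n],\I)$ is a matroid of rank $r$. Since $f$ is monotone, its
maximum over $\I$ is attained at a base. For $\epsilon\ge0$, a base $S$ is an
\emph{$\epsilon$-approximate local optimum} if
\[
f(S-i+j)\le\Bigl(1+\frac{\epsilon}{n^2}\Bigr)f(S)
\qquad\text{whenever $i\in S$, $j\notin S$ and $S-i+j\in\I$.}
\]
When $\epsilon=0$ we call $S$ a \emph{local optimum}. The one fact we need
about matroids is Brualdi's exchange property. Its standard proof is recalled
in Appendix~\ref{app:prelim}.

\begin{lemma}[\cite{Brualdi}]\label{lem:exchange}
Any two bases $S,T$ admit a bijection $g:S\setminus T\to T\setminus S$ with
$S-a+g(a)\in\I$ for every $a\in S\setminus T$.
\end{lemma}

\subsection{Our Results}

We prove the theorem of~\cite{GSS} in the following stronger form.

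\begin{theorem}\label{thm:main}
Let $f\in\G_\gamma$ and let $S$ be an $\epsilon$-approximate local optimum in a
matroid $\M$. Then every independent set $T$ satisfies
$f(T)\le 3\max\{4^\gamma,2\}\,(1+\epsilon/n)\,f(S)$.
\end{theorem}

For constant $\epsilon$ the factor is $O(4^\gamma)$ at every rank, which implies
both of the bounds quoted above. The algorithm is unchanged, and the lemma
behind Theorem~\ref{thm:main} also bounds its running time (see
Appendix~\ref{app:time}). The dependence on $\gamma$ cannot be improved further
for local optima.

\begin{proposition}\label{prop:lower}
For every $\gamma\ge0$ and $\rho<2\cdot4^\gamma$, there are a function
$f\in\G_\gamma$ and a uniform matroid with a local optimum $S$ and a base $T$
such that $f(T)>\rho f(S)$.
\end{proposition}

\subsection{Techniques}

The proof in~\cite{GSS} has three stages. It bounds $f(S\cup T)-f(S)$ in terms
of $\sum_{j\in T\setminus S}B_j(S)$, passes from this sum to
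$\sum_{i\in S}B_i(S)$ by local optimality, and bounds the latter in terms of
$f(S)$. The first and last stages take place in the multilinear extension,
which is first shown to be one-sided smooth on certain subdomains. The first
stage then uses Taylor's theorem and a gradient estimate from~\cite{OSS}. The
last splits $S$ into two halves and integrates a differential inequality for
each.

We treat all three stages with one recurrence. Start from $S\cap T$, add the
elements of $S\setminus T$ in random order, and then add their partners under
$g$ \emph{in the reverse order}. At each step, ask what would be gained by
adding the next element in place of the current one. Inside either half the
expected gain is zero, by symmetry. Where the halves meet, the two elements are
partners, so the gain is that of a feasible swap at $S$ and is negligible. Along
any chain with this property, \eqref{eq:ms} lets the expected value after $k$
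steps grow at most roughly like $k^{2\gamma+1}$. Our chain reaches $S$ halfway
and ends at $S\cup T$, so the two values differ by a factor of at most about
$2^{2\gamma+1}$. No continuous extension of $f$ is needed, and the randomness
appears only in the analysis.

\subsection{Additional Related Work}

The proof in~\cite{GSS} is the only earlier one we know for general $\gamma$.
We keep its classical starting point, the exchange bijection and the comparison
with $S\cup T$. The telescoping sum in our Lemma~\ref{lem:chain} is a discrete
counterpart of the integration by parts in Lemma~4 of~\cite{GSS}. That paper
also obtains factors polynomial in $\gamma$ under additional second-order
assumptions, which we do not consider here.

Discrete arguments are known for proportionally submodular functions. Borodin,
L\^e and Ye~\cite{BLeY} analyze local search for this class using specially
chosen orderings of the exchanged elements and a rearrangement inequality.
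Their factor tends to $10.22$ as the rank grows. Santiago and
Yoshida~\cite{SY} bound the local submodularity ratio of the same class by
iterating the case $\gamma=1$ of inequality~\eqref{eq:step} below and
symmetrizing over the added elements. This is the closest precedent we know for
our averaging. What we add is the mirrored order, which carries one recurrence
through the local optimum.

\section{The Local Search Algorithm}\label{sec:alg}

We analyze the procedure used for Theorem~1 of~\cite{GSS}, namely steps 1--6 of
Algorithm~1 there. It takes a parameter $\epsilon>0$.

\begin{enumerate}
\item Among the independent sets of size $\min\{2,r\}$, choose a set $S_0$ of
largest value. Extend it to a base $S$.
\item As long as some base $S-i+j$ has value greater than
$(1+\epsilon/n^2)f(S)$, replace $S$ by that base.
\item Output $S$.
\end{enumerate}

The output is an $\epsilon$-approximate local optimum, so
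Theorem~\ref{thm:main} applies to it.

\section{General $\gamma$-Meta-Submodular Functions}\label{sec:main}

This section proves Theorem~\ref{thm:main}. We first bound the growth of $f$
along a random chain in which little is gained by taking an element one step
early. The error terms $\eta_k$ and $\Delta$ are zero in the case of an exact
local optimum, and may be ignored on a first reading.

\begin{lemma}\label{lem:chain}
Let $f\in\G_\gamma$, let $X_0\subseteq[n]$, and let $v_1,\dots,v_\ell$ be a
random sequence of distinct elements outside $X_0$. Put $X_k=X_{k-1}+v_k$ and
$h_k=\E f(X_k)$. Suppose that numbers $\eta_k\ge0$ satisfy
\begin{equation}\label{eq:early}
\E f(X_{k-1}+v_{k+1})\le h_k+\eta_k\qquad(2\le k<\ell),
\end{equation}
and let $\Delta=n\sum_k\eta_k$. Then
\[
h_{k+1}+\Delta\le\frac{k+2\gamma}{k-1}\,(h_k+\Delta)\qquad(2\le k<\ell).
\]
\end{lemma}

\begin{proof}
Write $d_k=h_k-h_{k-1}$. For $2\le k<\ell$, apply~\eqref{eq:ms} with
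$X=X_{k-1}$, $i=v_k$ and $j=v_{k+1}$. As $|X|\ge k-1\ge1$ and marginal gains are
non-negative, we get
\begin{equation}\label{eq:step}
(k-1)\,B_j(X+i)\le(k-1+\gamma)\,B_j(X)+\gamma\,B_i(X).
\end{equation}
Here $\E B_j(X+i)=d_{k+1}$ and $\E B_i(X)=d_k$, while $\E B_j(X)\le d_k+\eta_k$
by~\eqref{eq:early}. Take expectations, subtract $(k-2)d_k$, and use
$k-1+\gamma\le(2\gamma+1)n$ in the error term:
\[
(k-1)\,d_{k+1}-(k-2)\,d_k\le(2\gamma+1)(d_k+n\eta_k).
\]
Summing over the indices $2,\dots,k$ and using $h_1\ge0$ gives
\[
(k-1)\,d_{k+1}\le(2\gamma+1)(h_k-h_1+\Delta)\le(2\gamma+1)(h_k+\Delta).
\]
Now divide by $k-1$ and add $h_k+\Delta$ to both sides.
\end{proof}

It remains to run such a chain through the local optimum.

\begin{mainagain}
Let $f\in\G_\gamma$ and let $S$ be an $\epsilon$-approximate local optimum in a
matroid $\M$. Then every independent set $T$ satisfies
$f(T)\le 3\max\{4^\gamma,2\}\,(1+\epsilon/n)\,f(S)$.
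\end{mainagain}

\begin{proof}
By monotonicity we may take $T$ to be a base. Let $m=|S\setminus T|$. If
$m\le1$, then $T$ is at most one swap away from $S$ and the claim is immediate.
So let $m\ge2$, take $g$ from Lemma~\ref{lem:exchange}, and list $S\setminus T$
in uniformly random order as $a_1,\dots,a_m$. Set
\[
X_0=S\cap T,\qquad
(v_1,\dots,v_{2m})=\bigl(a_1,\dots,a_m,\;g(a_m),\dots,g(a_1)\bigr),
\]
so that $X_m=S$ and $X_{2m}=S\cup T$.

We check~\eqref{eq:early}. If $k<m$, each of $X_k$ and $X_{k-1}+v_{k+1}$
consists of $S\cap T$ and a uniformly random $k$-subset of $S\setminus T$. If
$k>m$, each consists of $S$ and a uniformly random $(k-m)$-subset of
$T\setminus S$. In both cases we can take $\eta_k=0$. If $k=m$, then
$X_{m-1}+v_{m+1}=S-a_m+g(a_m)$ is independent, so we can take
$\eta_m=\epsilon f(S)/n^2$. Thus Lemma~\ref{lem:chain} applies with
$\Delta=\epsilon f(S)/n$, and
\begin{equation}\label{eq:product}
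f(T)\le f(S\cup T)\le h_{2m}+\Delta
\le\Bigl(1+\frac{\epsilon}{n}\Bigr)f(S)\prod_{k=m}^{2m-1}\frac{k+2\gamma}{k-1}.
\end{equation}
Let $q=\max\{2\gamma,1\}$. Bernoulli's inequality gives
$1+2\gamma/k\le(1+1/k)^q$, so the product is at most
\[
\prod_{k=m}^{2m-1}\frac{k}{k-1}\Bigl(\frac{k+1}{k}\Bigr)^{q}
=\frac{2m-1}{m-1}\cdot2^q\le3\cdot2^q.\qedhere
\]
\end{proof}

For $\gamma=1$ the product in~\eqref{eq:product} equals $8+6/(m^2-1)$. Local
optima are therefore $10$-approximate on all of $\G_1$, which slightly improves
the factor of~\cite{BLeY} for proportionally submodular functions.

\section{A Lower Bound for Local Optima}\label{sec:lower}

We now show that the analysis above loses only a constant factor. This section
plays no part in the proof of Theorem~\ref{thm:main}.

\begin{loweragain}
For every $\gamma\ge0$ and $\rho<2\cdot4^\gamma$, there are a function
$f\in\G_\gamma$ and a uniform matroid with a local optimum $S$ and a base $T$
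such that $f(T)>\rho f(S)$.
\end{loweragain}

\begin{proof}
Let $D_k=\prod_{s=1}^{k-1}(1+2\gamma/s)$. This sequence is non-decreasing, and
it satisfies $k(D_{k+1}-D_k)=2\gamma D_k$ and
$D_k\sim k^{2\gamma}/\Gamma(2\gamma+1)$. Fix integers $r\ge L\ge2$ and put
$\alpha=1-1/L$. Take the uniform matroid of rank $r$ on the union of two
disjoint $r$-sets $S$ and $T$. For a set $Z$ with $x=|Z\cap S|$ and
$y=|Z\cap T|$, define
\begin{gather*}
f(Z)=\psi(0)-\phi(y)\psi(x)+\alpha\sum_{t=0}^{y-1}D_{r+t+2},\\
\text{where}\quad\phi(y)=\max\{1-y/L,\,0\}
\quad\text{and}\quad\psi(x)=\sum_{t=x}^{r-1}D_{t+L+1}.
\end{gather*}
Then $f(\emptyset)=0$, and for $i\notin Z$ we have
\[
B_i(Z)=
\begin{cases}
\phi(y)\,D_{x+L+1}&\text{if }i\in S,\\
\bigl(\phi(y)-\phi(y+1)\bigr)\psi(x)+\alpha D_{r+y+2}&\text{if }i\in T.
\end{cases}
\]
Hence $f$ is monotone and non-negative. We claim that distinct $i,j\notin Z$
satisfy
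\begin{equation}\label{eq:strong}
(|Z|+2)\,A_{ij}(Z)\le\gamma\bigl(B_i(Z)+B_j(Z)\bigr).
\end{equation}
\begin{itemize}
\item If one of $i,j$ is in $S$ and the other in $T$, then $A_{ij}(Z)\le0$
because $\phi$ is non-increasing.
\item If $i,j\in S$, let $k=x+L+1$. Then $kA_{ij}(Z)=2\gamma B_i(Z)$. Either
$y\ge L$ and both sides vanish, or $y<L$ and $k\ge|Z|+2$.
\item If $i,j\in T$, let $k=r+y+2\ge|Z|+2$. Convexity of $\phi$ gives
$A_{ij}(Z)\le\alpha(D_{k+1}-D_k)\le2\gamma B_i(Z)/k$.
\end{itemize}
To deduce~\eqref{eq:ms} for a non-empty set $X$, we may assume $A_{ij}(X)>0$, so
that $i\ne j$. Let $Z=X-i-j$. Then $A_{ij}(Z)=A_{ij}(X)>0$, which implies
$B_i(Z)\le B_i(X)$ and $B_j(Z)\le B_j(X)$. Since $|X|\le|Z|+2$,
inequality~\eqref{eq:strong} gives~\eqref{eq:ms}. Thus $f\in\G_\gamma$.

Every swap at $S$ changes the value by $\alpha(D_{r+2}-D_{r+L})\le0$, so $S$ is
a local optimum. Finally, as $r\to\infty$ with $L$ fixed,
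\[
\frac{f(T)}{f(S)}
=1+\alpha\,\frac{\sum_{t=0}^{r-1}D_{r+t+2}}{\sum_{t=0}^{r-1}D_{t+L+1}}
\;\longrightarrow\;1+\alpha\,(2^{2\gamma+1}-1).
\]
The limit exceeds $\rho$ once $L$ is large enough.
\end{proof}

\section{Conclusions}

The guarantee of local search on $\G_\gamma$ follows from summing the defining
inequality along one random chain. This argument also gives the right order of
magnitude, since the worst ratio between a global and a local optimum is
$\Theta(4^\gamma)$. Our lower bound concerns only local optima under single
swaps. It does not rule out another algorithm with a factor polynomial in
$\gamma$ on the whole class.

\appendix

\section{Appendix: Preliminaries}\label{app:prelim}

For completeness we include the usual proof of the exchange property.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Join $j\in T\setminus S$ to $a\in S\setminus T$ if $a$ lies on the unique
circuit in $S+j$, in which case $S-a+j\in\I$. Let $J\subseteq T\setminus S$ have
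neighborhood $N(J)$. The independent set $J\cup(S\cap T)$ is spanned by
$N(J)\cup(S\cap T)$, so $|J|\le|N(J)|$. The two sides of the graph have equal
size, so Hall's theorem gives a perfect matching.
\end{proof}

\section{Appendix: Runtime of the Local Search Algorithm}\label{app:time}

Finding $S_0$ takes $O(n^2)$ value and independence queries, and each search for
an improving swap takes $O(nr)$. A second use of Lemma~\ref{lem:chain} bounds
the number of swaps.

\begin{proposition}
For $f\in\G_\gamma$, the algorithm of Section~\ref{sec:alg} makes at most
$(1+n^2/\epsilon)\ln K$ swaps, where
$K=\min\{r^{2\gamma+1},\,(2\gamma+2)^r\}$ and $r\ge1$ is the rank.
\end{proposition}

\begin{proof}
If $r\le2$, then $S_0$ is an optimal base and no swap is made. Otherwise apply
Lemma~\ref{lem:chain} with $X_0=\emptyset$ and a uniformly random ordering of an
optimal base $T$. By symmetry, \eqref{eq:early} holds with every $\eta_k=0$.
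Since $h_2\le f(S_0)$, we obtain
\[
f(T)=h_r\le f(S_0)\prod_{k=2}^{r-1}\Bigl(1+\frac{2\gamma+1}{k-1}\Bigr)
\le K f(S_0),
\]
because the factor with index $k$ is at most both $(k/(k-1))^{2\gamma+1}$ and
$2\gamma+2$. If $f(S_0)=0$, then all bases have value zero and no swap is made.
Otherwise the value starts at $f(S_0)$ or more, never exceeds $Kf(S_0)$, and is
multiplied by more than $1+\epsilon/n^2$ at each swap. The claim follows from
$\ln(1+\epsilon/n^2)\ge1/(1+n^2/\epsilon)$.
\end{proof}

As $\ln K=O(\log r+r\log(\gamma+1))$, this recovers the bound on the number of
iterations in Appendix~D of~\cite{GSS}.

\end{document}
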